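\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\def\qed{\hfill$\square$\medskip}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathbb F}
\def\cala{{\cal A}}
\def\cald{{\cal D}}
\def\calf{{\cal F}}
\def\calh{{\cal H}}
\def\calm{{\cal M}}
\def\calt{{\cal T}}
\def\calv{{\cal V}}
\def\esssup{\mathop{\rm ess\,sup}}
\def\Lsup{\mathop{\Lambda\text{-}{\rm sup}}}

\title{Optimal stopping of optional rewards\\ and constrained BSDEs with a single jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal stopping on a finite horizon, in any filtration satisfying the usual conditions. The running and terminal rewards are integrable, and the stopping reward is only optional and of class (D). We show that the value process is always given by the minimal solution to a backward stochastic differential equation (BSDE) with a single jump and a sign constraint, and by a problem of control of that jump, provided the hazard process of the jump time is suitably chosen. The choice does not depend on the running and terminal rewards; it may have to be random or discontinuous. Fuhrman, Pham and Zeni proved such a representation for continuous rewards in a Brownian filtration, with an independent exponential time. For an arbitrary hazard process we identify the minimal solution and compute exactly its expected distance from the value, in the worst case over running and terminal rewards. This yields necessary and sufficient conditions for the representation to hold for all such rewards, and determines when a continuous or a deterministic hazard process can be used.
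\end{abstract}

\noindent {\bf MSC Classification (2020):} 60G40, 60H10, 60G07, 93E20.

\section{Introduction}

Fix a horizon $T>0$ and a complete probability space $(\Omega,\calf,\P)$ with a filtration $\F=(\calf_t)_{t\ge0}$ satisfying the usual conditions. We write $\calt$ for the set of stopping times with values in $[0,T]$, and $\calt_\sigma=\{\tau\in\calt:\tau\ge\sigma\}$. Four classes of real processes on $[0,T]$ will be used.
\begin{enumerate}
\item $\calh^1$: progressive processes $f$ with $\E\int_0^T|f_s|\,ds<\infty$;
\item $\cald$: optional processes $X$ such that $(X_\tau)_{\tau\in\calt}$ is uniformly integrable;
\item $\calm$: c\`adl\`ag martingales $M$ with $M_0=0$;
\item $\cala$: predictable nondecreasing processes $K$, not necessarily right-continuous, with $K_0=0$ and $\E K_T<\infty$.
\end{enumerate}
The data of the problem are
\begin{equation}\label{data}
f\in\calh^1,\qquad h\in\cald,\qquad \xi\in L^1(\calf_T),
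\end{equation}
and its value is the process $I\in\cald$ such that
$$
I_\sigma=\esssup_{\tau\in\calt_\sigma}
\E\left[\int_\sigma^\tau f_s\,ds+h_\tau1_{\tau<T}+\xi1_{\tau=T}\,\bigg|\,\calf_\sigma\right],
\qquad\sigma\in\calt .
$$

Fuhrman, Pham and Zeni \cite{FPZ} treated the case where $\F$ is generated by a Brownian motion $W$, the data are square integrable, $h$ is continuous and $\xi\ge h_T$. Then $I$ solves the reflected BSDE of \cite{EKPPQ}. They adjoined an independent exponential time $\eta$ and showed that $I_t1_{t<\eta}$ is the minimal solution to a BSDE with a sign constraint on its jump at $\eta$. They also showed that it is the value of a problem in which the intensity of $\eta$ is controlled. Both statements fail for general $h$. If $W$ is one-dimensional, $f=\xi=0$ and $h_t=1_{W_t=1}$, then $I_0>0$, while the reward collected at an independent time is zero.

We show here that the representation holds under \eqref{data} alone, once the hazard process $\Lambda$ of $\eta$ is allowed to depend on $h$, and we measure the error made with any other choice. For every $\Lambda$, the constrained BSDE and the control problem represent a stopping problem in which $h$ is replaced by an explicit envelope (Theorems \ref{thBSDE} and \ref{thdual}). Theorem \ref{therror} gives exact formulas for the largest error, over all $f$ and $\xi$, caused by this replacement. Theorem \ref{thclock} provides a $\Lambda$ for which the error vanishes, as well as a best continuous and a best deterministic $\Lambda$. For a Brownian filtration and the exponential time of \cite{FPZ}, we find that the initial values agree for all $f,\xi$ if and only if, almost surely, the supremum and the essential supremum of $h$ agree on every relatively open subset of $[0,T)$.

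The replacement of stopping by intensity control is classical, see Krylov \cite{Kr}. Gy\"ongy and \v Si\v ska \cite{GS} proved equality of the initial values in a general filtration for c\`adl\`ag rewards with integrable supremum, and our Lemma \ref{lemdual} adapts their argument. Li, Liu and Rutkowski \cite{LLR} penalize against a continuous increasing process, in a filtration with a martingale representation property, and obtain a stopping problem restricted to the right support of that process. They leave discontinuous integrators to further work. Reflected BSDEs on Cox enlargements are also studied in \cite{OE}.

Obstacles imposed almost everywhere appear in \cite{SZ}, \cite{PX} for Lebesgue measure and in \cite{EHO} for a random measure. The idea of turning such a constraint into a pointwise one by an essential upper limit is used in \cite{EHR}, with left limits and in a Brownian filtration. Corrections to the penalization at stopping times were introduced in \cite{KRS} for obstacles with one-sided limits. Our constructions of $\Lambda$ rest on Doob's ordinary and optional separability \cite{Doob}, and on Dellacherie's work on random sets with uncountable sections \cite{De}; we prove the versions we need. To our knowledge the representation without path regularity, the error formulas and the resulting necessary and sufficient conditions are new.

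\section{Statement of the main results}

A {\em clock} is an adapted, right-continuous, nondecreasing process $\Lambda$ on $[0,T]$, with values in $[0,\infty)$ and no jump at $T$. We set $\Lambda_{0-}=0$, so that $d\Lambda$ is a finite random measure carried by $[0,T)$. The clock is called continuous if $d\Lambda$ has no atoms.

Let $\calv$ be the set of bounded, strictly positive, $\F$-optional processes. For $\nu\in\calv$ let $\Gamma^\nu$ be the random probability on $[0,T)\cup\{\infty\}$ given by
$$
\Gamma^\nu((t,\infty])=\exp\Big(-\int_{[0,t]}\nu_s\,d\Lambda_s\Big),\qquad t\in[0,T].
$$
On $\bar\Omega=\Omega\times([0,T)\cup\{\infty\})$ we denote by $\eta$ the second coordinate and put
$$
N_t=1_{\eta\le t},\qquad \bar\P_\nu(d\omega,dt)=\P(d\omega)\,\Gamma^\nu(\omega,dt),\qquad\bar\P=\bar\P_1 .
$$
Each $\Gamma^\nu$ is equivalent to $d\Lambda+\delta_\infty$, so the probabilities $\bar\P_\nu$ are equivalent. Let $\bar\F=(\bar\calf_t)$ be the usual augmentation of the filtration generated by $\F$ and $N$. For a continuous clock, the compensator of $N$ under $\bar\P_\nu$ is $\int_0^{t\wedge\eta}\nu_s\,d\Lambda_s$. For a deterministic clock, $\eta$ is independent of $\calf$ under $\bar\P$. The choice $\Lambda_t=t$ gives the model of \cite{FPZ} on $[0,T]$.

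Since $\eta$ may vanish, we add an initial instant $0-$. By convention $0-<\eta$, $(0-,T]=[0,T]$ and $\bar\calf_{0-}=\calf_0$. The constrained BSDE is
\begin{equation}\label{BSDE}
\bar Y_t+\bar M_T-\bar M_t+\int_{(t,T]}\bar U_s\,dN_s
=\xi1_{\eta\ge T}+\int_{t\wedge\eta}^{T\wedge\eta}f_s\,ds+\int_{(t,T]}h_s\,dN_s+\bar K_T-\bar K_t
\end{equation}
for all $t\in\{0-\}\cup[0,T]$, together with
\begin{equation}\label{sign}
\bar U_\eta\le0\quad\text{on }\{\eta<T\}.
\end{equation}
A {\em solution} is a quadruple $(\bar Y,\bar M,\bar U,\bar K)$ which satisfies \eqref{BSDE}-\eqref{sign} $\bar\P$-a.s.\ and has the following properties:
\begin{itemize}
\item $\bar Y$ and $\bar U$ are real $\bar\F$-optional processes, and $\bar Y_{0-}\in L^1(\calf_0)$;
\item $\bar M\in\calm$ and $\bar K\in\cala$ relative to $(\bar\F,\bar\P)$, with $\bar M_{0-}=\bar K_{0-}=0$;
\item $\bar M$ coincides on $[0,T\wedge\eta]$ with an $\F$-local martingale.
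\end{itemize}
The last condition holds for the Brownian integrals $\bar M=\int\bar Z\,dW$ of \cite{FPZ}, so the solutions considered there are solutions in our sense. If $\Lambda_0=0$, the equation at $0-$ only says that $\bar Y_{0-}=\bar Y_0$. We identify two processes $\bar U$ which agree at $\eta$ on $\{\eta<T\}$. A solution is {\em minimal} if its first component lies below that of every solution, up to an evanescent set.

To describe the minimal solution we need two envelopes of $h$. For a Borel set $B$ of times, let
$$
\Lsup_B h=\inf\{a\in\R:\ d\Lambda(B\cap\{h>a\})=0\}.
$$
This is computed path by path, and equals $-\infty$ when $d\Lambda(B)=0$. For $t\in[0,T)$ we define
\begin{equation}\label{envelopes}
r_t=\lim_{\epsilon\downarrow0}\ \Lsup_{[t,t+\epsilon)}h,\qquad
\ell_t=\lim_{\epsilon\downarrow0}\ \Lsup_{[t-\epsilon,t)}h .
\end{equation}

\begin{Theorem}\label{thBSDE}
Assume \eqref{data} and let $\Lambda$ be any clock. There is a unique triple $(Y,M,K)\in\cald\times\calm\times\cala$ such that
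\begin{gather}
Y_\sigma=\esssup_{\tau\in\calt_\sigma}
\E\left[\int_\sigma^\tau f_s\,ds+r_\tau1_{\tau<T}+\xi1_{\tau=T}\,\bigg|\,\calf_\sigma\right],
\qquad\sigma\in\calt,\label{defY}\\
Y_t+M_T-M_t=\xi+\int_t^Tf_s\,ds+K_T-K_t,\qquad t\in[0,T].\label{reflected}
\end{gather}
The problem \eqref{BSDE}-\eqref{sign} has a unique minimal solution, namely $\bar Y_{0-}=Y_0$ and
\begin{equation}\label{ident}
\bar Y_t=Y_t1_{t<\eta},\quad \bar M_t=M_{t\wedge\eta},\quad
\bar U_t=(h_t-Y_t)1_{t\le\eta},\quad \bar K_t=K_{t\wedge\eta}.
\end{equation}
The paths of $Y$ have one-sided limits, and are right-continuous wherever $\Delta\Lambda=0$.
\end{Theorem}

We turn to the control problem. Its value at $t\in\{0-\}\cup[0,T)$ is
$$
J_t=\esssup_{\nu\in\calv}\bar\E_\nu\left[\int_{t\wedge\eta}^{T\wedge\eta}f_s\,ds
+h_\eta1_{t<\eta<T}+\xi1_{\eta\ge T}\,\bigg|\,\bar\calf_t\right].
$$
An atom of the clock at $t$ does not contribute to $J_t$. To include it we use the notation
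$\bar\E_\nu[\,\cdot\,|\calf_\sigma,\eta\ge\sigma]=\bar\E_\nu[\,\cdot\,1_{\eta\ge\sigma}|\calf_\sigma]/\bar\P_\nu(\eta\ge\sigma|\calf_\sigma)$.

\begin{Theorem}\label{thdual}
Assume \eqref{data} and let $\Lambda$ be any clock. Then $J_{0-}=Y_0$, and $J_t=\bar Y_{t+}$ a.s.\ for every $t\in[0,T)$. In particular $J_t=\bar Y_t$ for a continuous clock. Moreover, for every $\sigma\in\calt$,
\begin{equation}\label{dualsigma}
Y_\sigma=\esssup_{\nu\in\calv}\bar\E_\nu\left[\int_\sigma^{T\wedge\eta}f_s\,ds
+h_\eta1_{\eta<T}+\xi1_{\eta\ge T}\,\bigg|\,\calf_\sigma,\ \eta\ge\sigma\right].
\end{equation}
\end{Theorem}

If $\Lambda_t=t$ and $h$ is right-continuous, then $r=h$ and $Y=I$. Thus these two theorems contain those of \cite{FPZ}. If $h$ is right-continuous and $\Lambda$ is continuous, then $r=h$ on the right support of $d\Lambda$ and $r=-\infty$ elsewhere, which is the restriction found in \cite{LLR}.

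We next compare $Y$ with $I$ in general. A reward missed by $r$ may still be recovered by stopping slightly earlier, if its time can be foreseen. For $\tau\in\calt$, the {\em predictable part} of $\tau$ is the predictable time $\theta$, with values in $(0,T)\cup\{\infty\}$, whose graph is the largest one contained in the graph of $\tau$. Its existence is recalled in Section 3. On $\{\tau<T\}$ we set
$$
\hat h(\tau)=
\begin{cases}
\ell_\theta\vee\E[r_\theta1_{\theta<\infty}\,|\,\calf_{\theta-}]&\text{if }\theta<\infty,\\
r_\tau&\text{if }\theta=\infty.
\end{cases}
$$

\begin{Theorem}\label{therror}
Let $h\in\cald$ and let $\Lambda$ be any clock. Then $Y\le I$ for all $f,\xi$ as in \eqref{data}, and the following equalities hold in $[0,\infty]$:
\begin{align}
\sup_{f,\xi}\ \sup_{\sigma\in\calt}\E[I_\sigma-Y_\sigma]
&=\sup_{\tau\in\calt}\E\big[(h_\tau-r_\tau)1_{\tau<T}\big],\label{errorall}\\
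\sup_{f,\xi}\ \E[I_0-Y_0]
&=\sup_{\tau\in\calt}\E\big[(h_\tau-\hat h(\tau))1_{\tau<T}\big].\label{errorzero}
\end{align}
The left-hand sides do not change if only bounded $f$ and $\xi$ are allowed.
\end{Theorem}

We call a clock {\em exact} for $h$ if $Y=I$ for all $f,\xi$. By \eqref{errorall}, this happens if and only if
\begin{equation}\label{exact}
h_\tau\le r_\tau\quad\text{a.s.\ on }\{\tau<T\},\text{ for every }\tau\in\calt.
\end{equation}
Equality of the initial values requires less. In the Brownian case it is a property of the paths.

\begin{Corollary}\label{corpath}
Let $\F$ be the augmented filtration of a Brownian motion, $h\in\cald$, and $\Lambda$ a clock. Then $Y_0=I_0$ for all $f,\xi$ if and only if, almost surely,
\begin{equation}\label{pathwise}
\sup_O h=\Lsup_Oh\qquad\text{for every relatively open }O\subset[0,T).
\end{equation}
In this case $Y_t\le I_t\le Y_{t-}$ for all $t\in(0,T]$.
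\end{Corollary}

For $\Lambda_t=t$, condition \eqref{pathwise} holds for instance if the paths of $h$ are left-continuous, and continuous at $0$. The assumption on $\F$ cannot be dropped. Let $\F$ be generated by a Poisson process with first jump time $\rho$, and let $h=1_{[0,\rho]}$ and $\Lambda_t=t$. Then \eqref{pathwise} holds, but the error \eqref{errorzero} equals $\P(\rho<T)$.

Our last theorem concerns the choice of the clock. A clock is {\em best} in a given class if, for all $f,\xi$, it produces the largest $Y$ in that class.

\begin{Theorem}\label{thclock}
Let $h\in\cald$.
\begin{enumerate}
\item[(i)] There exists an exact clock. With this clock, Theorems \ref{thBSDE} and \ref{thdual} hold with $Y=I$ for all $f\in\calh^1$ and $\xi\in L^1(\calf_T)$.
\item[(ii)] There exists a best continuous clock. It is exact if and only if, for all $\tau\in\calt$ and $\epsilon>0$, the set
$\{s\in(\tau,(\tau+\epsilon)\wedge T):h_s>h_\tau-\epsilon\}$
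is a.s.\ uncountable on $\{\tau<T\}$.
\item[(iii)] There exists a best deterministic clock. It is exact if and only if there is a countable set $D\subset[0,T)$ such that, for all $\tau\in\calt$,
$h_\tau\le\lim_{\epsilon\downarrow0}\sup_{D\cap[\tau,\tau+\epsilon)}h$ a.s.\ on $\{\tau<T\}$.
\end{enumerate}
\end{Theorem}

The clock in (i) must depend on $h$. Indeed, for any clock there is $t_0\in(0,T)$ with $\Delta\Lambda_{t_0}=0$ a.s., and then \eqref{exact} fails for $h_t=1_{t=t_0}$. This reward has no exact continuous clock, and $h_t=1_{W_t=1}$ has no exact deterministic one. For functions of Brownian motion, however, irregularity in space does not force the clock to jump after time $0$.

\begin{Corollary}\label{corBorel}
Let $\F$ be the augmented filtration of an $m$-dimensional Brownian motion $W$. Let $h_t=g(t,W_t)$ belong to $\cald$, where $g$ is continuous in $t$ and Borel in $x$. Then there is a continuous clock such that, for all $f,\xi$, we have $I=Y$ on $(0,T]$ and $I_0=h_0\vee Y_0$.
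\end{Corollary}

\section{Proofs}

We use freely the section and projection theorems of \cite{DM}. A strong supermartingale is an optional process $S$ with $S_\tau\in L^1$ and $S_\sigma\ge\E[S_\tau|\calf_\sigma]$ for $\sigma\le\tau$ in $\calt$. We recall three results of Mertens, see \cite[Appendix I]{DM} and \cite[Chapter II]{EK}.
\begin{itemize}
\item The paths of a strong supermartingale $S$ have one-sided limits, and $S_t\ge S_{t+}$.
\item If moreover $S\in\cald$, then $S=S_0+M-K$ for a unique pair $(M,K)\in\calm\times\cala$.
\item Every $X\in\cald$ is dominated by a smallest strong supermartingale $S$, its Snell envelope. One has $S\in\cald$, $S_\sigma=\esssup_{\tau\in\calt_\sigma}\E[X_\tau|\calf_\sigma]$ and $\E S_\sigma=\sup_{\tau\in\calt_\sigma}\E X_\tau$.
\end{itemize}
In particular, the absolute value of a process in $\cald$ is dominated by a c\`adl\`ag martingale.

For each $a$ the process $\int_{[0,t]}1_{h_s>a}\,d\Lambda_s$ is adapted and c\`adl\`ag. It follows that $\ell$ is predictable, that $r$ is jointly measurable and, $\F$ being right-continuous, that $r_\tau1_{\tau<T}$ is $\calf_\tau$-measurable for $\tau\in\calt$. We put
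$$
F_t=\int_0^tf_s\,ds,\qquad X_t=F_t+h_t1_{t<T}+\xi1_{t=T},\qquad X^r_t=F_t+r_t1_{t<T}+\xi1_{t=T},
$$
and we fix a c\`adl\`ag martingale $R\ge|X|$. By right-continuity of $F$ and $R$, for each $t$ either $X^r_t=-\infty$ or $|X^r_t|\le R_t$.

A {\em majorant} is a strong supermartingale $S'$ such that, almost surely, $S'_T\ge X_T$ and $S'\ge X$ $d\Lambda$-a.e. Since $S'$ has one-sided limits and $S'_t\ge S'_{t+}$, definition \eqref{envelopes} gives
\begin{equation}\label{dominate}
S'_t\ge F_t+r_t\quad(0\le t<T),\qquad S'_{t-}\ge F_t+\ell_t\quad(0<t<T).
\end{equation}

\begin{Lemma}\label{lemSnell}
There is a smallest majorant $S$. It belongs to $\cald$ and satisfies
\begin{equation}\label{Sformula}
S_\sigma=\esssup_{\tau\in\calt_\sigma}\E[X^r_\tau|\calf_\sigma],\qquad
\E S_\sigma=\sup_{\tau\in\calt_\sigma}\E X^r_\tau,\qquad\sigma\in\calt,
\end{equation}
where one may restrict to those $\tau$ with $X^r_\tau>-\infty$ a.s. Moreover $S_t=S_{t+}$ whenever $t<T$ and $\Delta\Lambda_t=0$.
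\end{Lemma}

\noindent{\bf Proof.}
Let $X^\circ$ be the optional projection of $X^r\vee(-R)$. Then $X^\circ_\tau=X^r_\tau\vee(-R_\tau)$ for every $\tau\in\calt$, so $X^\circ\in\cald$. Let $S$ be its Snell envelope. Given $\tau$, let $\tau'$ equal $\tau$ on $\{X^r_\tau>-\infty\}$ and $T$ elsewhere. Since $\E[X_T|\calf_\tau]\ge-R_\tau$, we have $X^r_\tau\le X^\circ_\tau\le\E[X^r_{\tau'}|\calf_\tau]$. This proves \eqref{Sformula}. By \eqref{dominate} and \eqref{Sformula}, every majorant dominates $S$.

We check that $S$ is itself a majorant. For $u>0$, $\rho_u=T\wedge\inf\{t:\Lambda_t\ge u\}$ is a stopping time, so
$$
\E\int1_{S_t<X^r_t}\,d\Lambda_t=\int_0^\infty\P(S_{\rho_u}<X^r_{\rho_u},\ \rho_u<T)\,du=0 .
$$
It is therefore enough to show that $r\ge h$ $d\Lambda$-a.e.\ on every path. For rational $a$ let $\mu=1_{h>a}\,d\Lambda$. If $r_t<a$, then $\mu([t,t+\epsilon))=0$ for some $\epsilon>0$. Such a point $t$ is not an atom of $\mu$, and it is either outside the support of $\mu$ or one of the countably many points of the support that are isolated from the right. Hence $d\Lambda(\{r<a<h\})=\mu(\{r<a\})=0$, as required.

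Finally write $S=S_0+M-K$. Let $\tilde K_t=K_{t+}$ if $t<T$ and $\Delta\Lambda_t=0$, and $\tilde K_t=K_t$ otherwise. This process is optional and nondecreasing, so $S_0+M-\tilde K$ is a strong supermartingale below $S$. On each path it differs from $S$ on a countable set containing no atom of $d\Lambda$. It is thus a majorant, and so it equals $S$.
\qed

We need three standard facts on the enlarged filtration, see \cite{AJ} and \cite[Chapter IV]{Je}. First, $\F$-martingales are $\bar\F$-martingales, because $\bar\P(\eta\le t|\calf)$ is $\calf_t$-measurable. Second, an $\bar\F$-predictable process null at $0$ agrees on $[0,\eta]$ with an $\F$-predictable process. Third, for $\bar\P_\nu$-integrable $\zeta$,
\begin{equation}\label{key}
\bar\E_\nu[\zeta1_{t<\eta}|\bar\calf_t]=1_{t<\eta}\,\bar\E_\nu[\zeta1_{t<\eta}|\calf_t]\big/\Gamma^\nu((t,\infty]).
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thBSDE}.}
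By Lemma \ref{lemSnell}, the unique triple satisfying \eqref{defY}-\eqref{reflected} is given by $Y=S-F$ and the decomposition $S=S_0+M-K$, and $Y$ has the stated path properties.

Subtracting \eqref{BSDE} at $t$ from \eqref{BSDE} at $0-$, we see that the equation is equivalent to $\bar Y_T=\xi1_{\eta\ge T}$ together with
\begin{equation}\label{forward}
\bar Y_t+F_{t\wedge\eta}=\bar Y_{0-}+\bar M_t-\bar K_t+(\bar U_\eta-h_\eta)N_t,\qquad t\in[0,T].
\end{equation}
For the quadruple \eqref{ident}, the right-hand side is $S_{t\wedge\eta}-Y_\eta N_t=Y_t1_{t<\eta}+F_{t\wedge\eta}$. The terminal condition holds because $\eta\ne T$. The constraint holds because $Y\ge h$ $d\Lambda$-a.e. Thus \eqref{ident} is a solution.

Let $(\bar Y',\bar M',\bar U',\bar K')$ be any solution. Choose an $\F$-local martingale $M'$ and an $\F$-predictable process $K'$ which agree with $\bar M'$ and $\bar K'$ on $[0,T\wedge\eta]$, and set
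$$
S'=\bar Y'_{0-}+M'-K'.
$$
By \eqref{forward}, $\bar Y'_t=S'_t-F_t$ for $t<\eta$. Since $\bar\P(\eta=\infty|\calf)>0$, a property of $\omega$ which holds a.s.\ on $\{\eta=\infty\}$ holds $\P$-a.s. Hence $M'_0=K'_0=0$, $K'$ is nondecreasing and $S'_T=X_T$. We claim that $S'$ is a majorant.

For an $\bar\F$-stopping time $\sigma\le T$, \eqref{BSDE} and \eqref{sign} give
$$
\bar Y'_\sigma+\bar M'_T-\bar M'_\sigma\ge(X_{T\wedge\eta}-F_\sigma)1_{\sigma<\eta}
\ge-(R_{T\wedge\eta}+F_\sigma)1_{\sigma<\eta}.
$$
Conditioning on $\bar\calf_\sigma$, we get
\begin{equation}\label{lower}
\bar Y'_\sigma\ge-(R_\sigma+F_\sigma)1_{\sigma<\eta}.
\end{equation}
With $\sigma=t$, this shows that $S'_t\ge-R_t$ a.s., that is, $\bar Y'_{0-}+M'_t+R_t\ge K'_t\ge0$. A nonnegative local martingale with integrable initial value is a supermartingale. So $M'$ is a supermartingale, $K'_T$ is integrable, and $S'$ is a strong supermartingale. By the section theorem, \eqref{lower} also shows that $\bar Y'\ge0$ on $[\eta,T]$. Then \eqref{forward} yields
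$$
S'_\eta=\bar Y'_\eta+F_\eta+h_\eta-\bar U'_\eta\ge X_\eta\quad\text{on }\{\eta<T\},
$$
which means that $S'\ge X$ $d\Lambda$-a.e., almost surely. The claim follows, and so $S'\ge S$. Therefore $\bar Y'\ge\bar Y$ at $0-$ and before $\eta$, while $\bar Y'\ge0=\bar Y$ from $\eta$ on. This is minimality.

If the primed solution is also minimal, then $\bar Y'=\bar Y$, and looking at $\{\eta=\infty\}$ we get $S'=S$. Thus $M'-M=K'-K$ is a predictable local martingale of finite variation, null at $0$, and it vanishes. Now \eqref{forward} at $t=\eta$ gives $\bar U'_\eta=\bar U_\eta$ on $\{\eta<T\}$. Consequently $\bar M'-\bar M=\bar K'-\bar K$ on $[0,T]$, and this process vanishes for the same reason.
\qed

For $\sigma\in\calt$, let $\Gamma^\nu_\sigma$ denote $\Gamma^\nu$ conditioned on $[\sigma,\infty]$.

\begin{Lemma}\label{lemdual}
For every $\sigma\in\calt$,
$$
S_\sigma=\esssup_{\nu\in\calv}\E\left[\int X_{s\wedge T}\,\Gamma^\nu_\sigma(ds)\,\bigg|\,\calf_\sigma\right].
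$$
\end{Lemma}

\noindent{\bf Proof.}
The times $\tau_u=T\wedge\inf\{t\ge\sigma:\int_{[\sigma,t]}\nu\,d\Lambda\ge u\}$ belong to $\calt_\sigma$, and for $Z\in\cald$
$$
\int Z_{s\wedge T}\,\Gamma^\nu_\sigma(ds)=\int_0^\infty Z_{\tau_u}e^{-u}\,du .
$$
The conditional expectation of this variable given $\calf_\sigma$ is at most $S_\sigma$ for $Z=S$, and equals $R_\sigma$ for $Z=R$. Since $X_{s\wedge T}\le S_{s\wedge T}$ for $\Gamma^\nu_\sigma$-a.e.\ $s$, the essential supremum is at most $S_\sigma$.

For the converse take $Z=X+R\ge0$, $\epsilon>0$, and $\tau\in\calt_\sigma$ with $X^r_\tau>-\infty$. Put
$$
\zeta=(X^r_\tau+R_\tau-\epsilon)^+,\qquad H=\{s\in[\tau,T):Z_s\ge\zeta\},\qquad\nu^n=n1_H+n^{-1}1_{H^c}.
$$
The set $H$ is optional, and $d\Lambda(H)>0$ on $\{\tau<T\}$ by the definition of $r$. On $[\sigma,T)$ we have $\Gamma^\nu_\sigma(ds)\le\nu_s\,d\Lambda_s$, so
$$
\Gamma^{\nu^n}_\sigma([\sigma,T)\setminus H)\le\Lambda_T/n,\qquad
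\Gamma^{\nu^n}_\sigma(\{\infty\})\le e^{-n\,d\Lambda(H)}.
$$
Hence the mass of $H$ tends to $1$ on $\{\tau<T\}$, and the mass of $\{\infty\}$ tends to $1$ on $\{\tau=T\}$. In both cases $\liminf_n\int Z_{s\wedge T}\,\Gamma^{\nu^n}_\sigma(ds)\ge\zeta$. By Fatou's lemma, the essential supremum in the statement is at least
$\E[\zeta|\calf_\sigma]-R_\sigma\ge\E[X^r_\tau|\calf_\sigma]-\epsilon$.
We conclude by \eqref{Sformula}.
\qed

\noindent{\bf Proof of Theorem \ref{thdual}.}
As $\Gamma^\nu([\sigma,\infty])$ is $\calf_\sigma$-measurable, \eqref{dualsigma} is a restatement of Lemma \ref{lemdual}. The case $\sigma=0$ is $J_{0-}=Y_0$.

Fix $t\in[0,T)$, and let $S^*$ be the smallest majorant for the clock $\Lambda^*_s=\Lambda_s-\Lambda_{s\wedge t}$. The payoff in $J_t$ is $(X_{T\wedge\eta}-F_t)1_{t<\eta}$, and $\Gamma^\nu$ conditioned on $(t,\infty]$ is the measure $\Gamma^\nu_t$ associated with $\Lambda^*$. By \eqref{key} and Lemma \ref{lemdual}, $J_t=(S^*_t-F_t)1_{t<\eta}$. The two clocks have the same envelope $r$ on $(t,T)$, so $S^*=S$ on $(t,T]$. Since $\Delta\Lambda^*_t=0$, Lemma \ref{lemSnell} gives $S^*_t=S^*_{t+}=S_{t+}$. Hence $J_t=\bar Y_{t+}$.
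\qed

We now recall why predictable parts exist. Given $\tau\in\calt$, let $\chi_t=1_{t=\tau,\,0<t<T}$ and let $p$ be the predictable projection of $\chi$. Then $p$ is the jump process of the compensator of $\sum_{s\le t}\chi_s$, so $\{p=1\}$ is a countable union of graphs of predictable times. For a predictable time $\rho$ we have $p_\rho=\E[\chi_\rho|\calf_{\rho-}]$ on $\{\rho<\infty\}$. Thus the graph of $\rho$ lies in $\{p=1\}$ if and only if it lies in $\{\chi=1\}$, up to an evanescent set. It follows that $\{p=1\}$ is the graph of a predictable time $\theta$, which is the predictable part of $\tau$.

The next lemma is the main step towards \eqref{errorzero}. A {\em test process} is a process $\Theta=L+C$, where $L$ is a c\`adl\`ag martingale and $C$ is adapted and continuous, with $C_0=0$ and $\E\sup_t|C_t|<\infty$. We look for test processes which stay above $h$ as seen by the clock, but are as low as possible at a given stopping time.

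\begin{Lemma}\label{lemtest}
Let $\tau\in\calt$ have predictable part $\theta$, let $z$ be $\calf_\tau$-measurable, and put $y=\E[z|\calf_{\theta-}]$. Suppose that $|h|\le c$ and $|z|\le c$ for a constant $c$, and that
$$
z>r_\tau\ \text{ on }\{\tau<T\},\qquad y>\ell_\theta\ \text{ on }\{\theta<\infty\}.
$$
Then there are test processes $\Theta^n\ge-3c$ such that
$$
\P(\Theta^n\ge h\ \ d\Lambda\text{-a.e.})\to1,\qquad \E\big[|\Theta^n_\tau-z|1_{\tau<T}\big]\to0 .
$$
\end{Lemma}

\noindent{\bf Proof.}
The process $\Theta^n$ will stay at or above $c$ except near $\tau$. Where $\tau$ is predictable it descends continuously beforehand. Elsewhere it jumps down at $\tau$. To keep the compensator continuous, it jumps up at the predictable times at which $\tau$ could have occurred but did not.

{\em The jumps.} Let $\chi$ and $p$ be as above, and let $b\ge0$ be the predictable projection of $(c-z)\chi1_{p<1}$. Then $b=0$ on $\{p=1\}$, the set $\{b>0\}$ is a countable disjoint union of predictable graphs, and $\E\sum_sb_s\le2c$. Let $w=y$ on $\{\theta<\infty\}$ and $w=c$ elsewhere, and define
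$$
Q_t=\sum_{0<s\le t}b_s\,\frac{1-\chi_s}{1-p_s}\,1_{p_s<1},\qquad
V_t=(z-w)1_{\tau\le t,\,\tau<T}+Q_t .
$$
The summand in $Q$ has predictable projection $b$. So $Q$ is adapted and nondecreasing, with $\E Q_T\le2c$. It has no jump at $\tau$ on $\{\tau<T\}$. On $(0,T]$,
$$
\Delta V=(z-y)1_{p=1}-(c-z)\chi1_{p<1}+\Delta Q,
$$
and the predictable projection of the right-hand side is $0-b+b=0$. The compensator of $V-V_0$ is therefore continuous, and $V$ is a test process. With $\kappa_n(u)=(1-nu^+)^+$ and $V_{0-}=0$, the process
$$
V^n_t=\int_{[0,t]}\kappa_n(t-s)\,dV_s=V_t-n\int_{(t-1/n)^+}^tV_s\,ds
$$
is also a test process.

{\em The continuous descent.} Let $(\theta_n)$ announce $\theta$, so that $\theta_n<\theta$ and $\theta_n\uparrow\theta$. Then $y_n=\E[z|\calf_{\theta_n}]\to y$ a.s. Choose $\epsilon_n>0$ with $\P(\theta-\theta_n<\epsilon_n)\le2^{-n}$ and put
$$
\psi^n_t=\Big(1\wedge\frac{(t-\theta_n)^+}{\epsilon_n}\Big)\kappa_n(t-\theta),\qquad
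\Theta^n=c+V^n-(c-y_n)\psi^n .
$$
The last term is bounded, continuous, adapted and null at $0$. Hence $\Theta^n$ is a test process, and $-3c\le\Theta^n\le3c+Q_T$.

{\em Verification.} Let $z_n=z+(y_n-y)1_{\theta<\infty}$, so that $z_n\to z$. For almost every $\omega$ and all large $n$, we have $\psi^n=0$ on $[0,T]$ if $\theta=\infty$, and $\theta-\theta_n\ge\epsilon_n$ if $\theta<\infty$, by the Borel--Cantelli lemma. For such $n$, on $\{\tau<T\}$,
\begin{equation}\label{after}
\Theta^n_t=c-(c-z_n)\kappa_n(t-\tau)+\int_{[0,t]}\kappa_n(t-s)\,dQ_s,\qquad t\ge\tau .
\end{equation}
Since $Q$ does not jump at $\tau$, this gives $\Theta^n_\tau\to z$ a.s.\ on $\{\tau<T\}$. The convergence holds in $L^1$ by domination.

For $t<\tau$ we have $\Theta^n_t\ge c-(c-y_n)\psi^n_t$. Together with \eqref{after}, this gives the following bounds on $[0,T)$ for large $n$:
$$
\Theta^n\ge y_n\ \text{ on }(\theta_n,\theta)\text{ if }\theta<\infty,\qquad
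\Theta^n\ge c\wedge z_n\ \text{ on }[\tau,\tau+1/n),\qquad
\Theta^n\ge c\ \text{ elsewhere}.
$$
The $\Lambda$-suprema of $h$ over the first two intervals tend to $\ell_\theta<y$ and $r_\tau<z$ respectively. Hence, almost surely, $\Theta^n\ge h$ $d\Lambda$-a.e.\ for all large $n$.
\qed

\noindent{\bf Proof of Theorem \ref{therror}.}
The process $I+F$ is the Snell envelope of $X$. It is a majorant, so $Y\le I$.

{\em Upper bounds.} By \eqref{dominate}, $X_\tau\le S_\tau+(h_\tau-r_\tau)1_{\tau<T}$. Taking expectations and the supremum over $\tau\in\calt_\sigma$ gives the inequality $\le$ in \eqref{errorall}.

Next let $\tau\in\calt$ have predictable part $\theta$. Put $\Sigma=S_{\theta-}$ on $\{\theta<\infty\}$ and $\Sigma=S_\tau$ elsewhere. Since $S=S_0+M-K$ and $\E[\Delta M_\theta1_{\theta<\infty}|\calf_{\theta-}]=0$, we have $\E\Sigma\le\E S_0$, and $S_{\theta-}\ge\E[S_\theta1_{\theta<\infty}|\calf_{\theta-}]$ on $\{\theta<\infty\}$. By \eqref{dominate}, $\Sigma\ge F_\tau+\hat h(\tau)$ on $\{\tau<T\}$. Hence
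$$
\E X_\tau\le\E S_0+\E\big[(h_\tau-\hat h(\tau))1_{\tau<T}\big],
$$
which gives the inequality $\le$ in \eqref{errorzero}.

It remains to prove the opposite inequalities, using only bounded $f$ and $\xi$.

{\em Reduction to bounded $h$.} Let $R'\ge|h|$ be a c\`adl\`ag martingale. Truncating $h$ at $\pm j$ changes it by at most the martingale $R^j_t=\E[(R'_T-j)^+|\calf_t]$. This changes $I$, $Y$ and $r$ by at most $R^j$, and $\ell_t$ by at most $R^j_{t-}$; infinite values are unaffected. Every expectation in \eqref{errorall}-\eqref{errorzero} thus changes by at most $2\E R^j_T$, which tends to $0$. So we may assume that $h$ is bounded.

{\em Lower bound in \eqref{errorall}.} Fix $\tau\in\calt$ and take $f=-n$, $\xi=0$. Let $\zeta_n=0$ on $\{\tau=T\}$, and on $\{\tau<T\}$ let
$$
\zeta_n=\max\Big\{\Lsup_{s\in[\tau,T)}\big(h_s-n(s-\tau)\big),\ -n(T-\tau)\Big\}.
$$
By \eqref{defY}, $Y_\tau\le\E[\zeta_n|\calf_\tau]$. Hence $\E[I_\tau-Y_\tau]\ge\E[(h_\tau-\zeta_n)1_{\tau<T}]$. On $\{\tau<T\}$ the sequence $\zeta_n$ decreases, and its limit is at most $\Lsup_{[\tau,\tau+\epsilon)}h$ for every $\epsilon>0$, hence at most $r_\tau$. Monotone convergence completes the proof of \eqref{errorall}.

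{\em Lower bound in \eqref{errorzero}.} Let $G$ be the supremum of $\E[I_0-Y_0]$ over bounded $f,\xi$, and let $\Theta=L+C$ be a test process. There are bounded progressive $f^k$ such that
$$
\E\sup_t\Big|\int_0^tf^k_s\,ds+C_t\Big|\to0 .
$$
To obtain them, truncate $C$, extend it by $0$ to negative times, and take its moving average over a short interval ending at $t$. Choose also bounded $\xi^k\to\Theta_T$ in $L^1(\calf_T)$. We have $\E[\Theta_\sigma-C_\sigma]=\E\Theta_0$ for all $\sigma\in\calt$. Therefore the values associated with $(f^k,\xi^k)$ satisfy
\begin{align*}
\E I^k_0&\to\E\Theta_0+\sup_{\sigma\in\calt}\E[(h_\sigma-\Theta_\sigma)1_{\sigma<T}],\\
\E Y^k_0&\to\E\Theta_0+\sup_{\sigma\in\calt}\E[(r_\sigma-\Theta_\sigma)1_{\sigma<T}].
\end{align*}
So, for every $\tau\in\calt$,
\begin{equation}\label{testineq}
G\ge\E[(h_\tau-\Theta_\tau)1_{\tau<T}]-\sup_{\sigma\in\calt}\E[(r_\sigma-\Theta_\sigma)1_{\sigma<T}].
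\end{equation}

Let $\tau$ and $z$ be as in Lemma \ref{lemtest}, and apply \eqref{testineq} to $\Theta^n$. Let $B_n$ be the event that $\Theta^n\ge h$ $d\Lambda$-a.e. On $B_n$ we have $\Theta^n\ge r$ on $[0,T)$, because $\Theta^n$ is right-continuous. The supremum in \eqref{testineq} is thus at most $4c\,\P(B_n^c)$, which tends to $0$. We obtain
\begin{equation}\label{Gz}
G\ge\E[(h_\tau-z)1_{\tau<T}].
\end{equation}
Finally, for $k\ge1$ let
$$
u^k=\big(r_\tau\vee(-k)+1/k\big)1_{\tau<T},\qquad
z^k=u^k+\big(\ell_\theta+1/k-\E[u^k|\calf_{\theta-}]\big)^+1_{\theta<\infty}.
$$
Then $z^k$ is bounded and $\calf_\tau$-measurable, and $z^k>r_\tau$ on $\{\tau<T\}$. On $\{\theta<\infty\}$,
$$
\E[z^k|\calf_{\theta-}]=(\ell_\theta+1/k)\vee\E[u^k|\calf_{\theta-}]>\ell_\theta .
$$
So \eqref{Gz} holds for $z=z^k$. By the last equality and monotone convergence, $\E[z^k1_{\tau<T}]$ decreases to $\E[\hat h(\tau)1_{\tau<T}]$. This proves \eqref{errorzero}.
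\qed

\noindent{\bf Proof of Corollary \ref{corpath}.}
Under \eqref{pathwise} we have $h\le\ell\vee r$ on $[0,T)$. Since $M$ is continuous, the process $S_{t-}=S_0+M_t-K_{t-}$, with $S_{0-}=S_0$, is a strong supermartingale above $S$. By \eqref{dominate} it dominates $X$. Hence $I_0=Y_0$, and $I_t\le Y_{t-}$ for $t>0$.

Suppose now that \eqref{pathwise} fails with positive probability. Using a countable base of $[0,T)$, we find a rational $a$ and a fixed relatively open interval $O$ such that $\sup_Oh>a\ge\Lsup_Oh$ with positive probability. Define the stopping time
$$
\rho=T\wedge\inf\{t:\ d\Lambda([0,t]\cap O\cap\{h>a\})>0\}.
$$
The optional set $\{t\in O:\ t<\rho,\ h_t>a\}$ is not evanescent, and $\ell\vee r\le a$ on it. The section theorem gives $\tau\in\calt$ with $\P(\tau<T)>0$ and $h_\tau>\ell_\tau\vee r_\tau$ on $\{\tau<T\}$. In a Brownian filtration every stopping time $\sigma$ is predictable and $\calf_{\sigma-}=\calf_\sigma$. As $\ell_0=-\infty$, it follows that $\hat h(\tau)=\ell_\tau\vee r_\tau$. The right-hand side of \eqref{errorzero} is therefore positive.
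\qed

For continuous clocks we need one more lemma, which belongs to the circle of ideas of \cite{De}.

\begin{Lemma}\label{lemdiffuse}
Let $H\subset\Omega\times(0,T)$ be optional. There is a continuous clock $B$, carried by $H$, such that $\E B_T\le1$ and $B_T>0$ a.s.\ on the event that the section $H(\omega)$ is uncountable.
\end{Lemma}

\noindent{\bf Proof.}
The probabilities on $[0,T]$ form a Polish space, in which the atomless ones form a Borel set. By a monotone class argument, $(\omega,\mu)\mapsto\mu(H(\omega))$ is jointly measurable. So the set of pairs $(\omega,\mu)$ with $\mu$ atomless and $\mu(H(\omega))=1$ is jointly measurable. Its section at $\omega$ is nonempty exactly when $H(\omega)$ is uncountable, because an uncountable Borel set contains a Cantor set. As $\calf$ is complete, the measurable section theorem \cite[III.44--45]{DM} provides a measurable choice $\mu_\omega$ on that event. Put $\mu_\omega=0$ elsewhere.

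Let $B$ be the dual optional projection of $\mu$. Then $\E B_T\le1$. The measure $\mu$ charges neither $H^c$ nor the graph of any stopping time, so $B$ is continuous and carried by $H$. With $\rho=T\wedge\inf\{t:B_t>0\}$ we have $\E\mu([0,\rho])=\E B_\rho=0$. Hence $\mu=0$ a.s.\ on $\{B_T=0\}$.
\qed

\noindent{\bf Proof of Theorem \ref{thclock}.}
In this proof $a$ ranges over the rationals, $q$ over the rationals in $(0,T)$, and $O$ over the open subintervals of $(0,T)$ with rational endpoints. By \eqref{defY}, a clock with a larger envelope $r$ produces a larger $Y$.

(i) For each $(a,O)$ the section theorem gives countably many elements of $\calt$ such that, almost surely, one of them lies in $O\cap\{h>a\}$ whenever this set is nonempty. For each $(a,q)$ consider the random variable $\lambda_{a,q}=\sup\{t<q:h_t>a\}$, with $\sup\emptyset=0$. Choose countably many elements of $\calt$ which realize the essential union of the events $\{\tau=\lambda_{a,q}\}$, $\tau\in\calt$. Arrange all these stopping times in a sequence $(\tau_k)$ and set
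$$
\Lambda_t=\sum_{k\ge1}2^{-k}1_{\tau_k\le t,\ \tau_k<T}.
$$
Fix $\tau\in\calt$ and argue a.s.\ on $\{\tau<T,\ h_\tau>a\}$. If $\{h>a\}$ meets every interval $(\tau,\tau+\epsilon)$, then each of these intervals contains some $\tau_k<T$ with $h_{\tau_k}>a$, and so $r_\tau\ge a$. Otherwise $\tau=\lambda_{a,q}$ for some $q$. Then $\tau=\tau_k$ for some $k$, so $\tau$ is an atom of $d\Lambda$ and $r_\tau\ge h_\tau$. This proves \eqref{exact}.

(ii) Let $(B^k)$ enumerate the clocks given by Lemma \ref{lemdiffuse} for the sets $O\cap\{h>a\}$, and put $\Lambda=\sum_k2^{-k}B^k$. The series converges uniformly a.s., so $\Lambda$ is a continuous clock. Almost surely it charges each set $O\cap\{h>a\}$ which is uncountable. Its envelope is therefore
$$
r_t=\inf\big\{a:\ (t,(t+\epsilon)\wedge T)\cap\{h>a\}\text{ is countable for some }\epsilon>0\big\}.
$$
No continuous clock charges a countable set, so none has a larger envelope. The condition in the statement is \eqref{exact} for this $r$.

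(iii) Taking essential unions again, we find a countable set $D_0\subset(0,T)$ such that
\begin{equation}\label{separ}
\{h_s>a\}\subset\bigcup_{u\in D_0\cap O}\{h_u>a\}\quad\text{a.s.},\qquad\text{for all }(a,O)\text{ and }s\in O.
\end{equation}
For $t\in[0,q)$ let $E^{a,q}_t$ be the event that $h_t>a$ and $h\le a$ on $D_0\cap(t,q)$. For fixed $(a,q)$ these events are pairwise a.s.\ disjoint, by \eqref{separ}. So only countably many of them have positive probability. Add the corresponding times $t$ to $D_0$, for all $(a,q)$, and call the resulting countable set $D$. Let $\Lambda$ be a deterministic clock carried by $D$ and charging each of its points. Its envelope is $r_t=\lim_{\epsilon\downarrow0}\sup_{D\cap[t,t+\epsilon)}h$.

Let $\Lambda'$ be any deterministic clock, with envelope $r'$. Two properties hold outside a null set. First, by \eqref{separ} and Fubini's theorem, $d\Lambda'(O\cap\{h>a\})=0$ whenever $h\le a$ on $D_0\cap O$. Second, $E^{a,q}_t$ does not occur for any atom $t\notin D$ of $d\Lambda'$.

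Suppose that $r_t<a<r'_t$ for some $t$ and $a$. Then $h\le a$ on $D\cap[t,q)$ for some $q>t$. By the first property $d\Lambda'((t,q)\cap\{h>a\})=0$. As $r'_t>a$, the point $t$ must be an atom of $d\Lambda'$ with $h_t>a$. But then $t\notin D$ and $E^{a,q}_t$ occurs, against the second property. Hence $r'\le r$, and $\Lambda$ is best.

If $\Lambda$ is exact, the stated condition holds for this $D$ by \eqref{exact}. Conversely, if the condition holds for some countable set, a deterministic clock charging all its points is exact, and then so is the best one.
\qed

\noindent{\bf Proof of Corollary \ref{corBorel}.}
We use the clock constructed in Theorem \ref{thclock}(ii). For a compact set $C\subset\R^m$ let $Z_C=\{t:W_t\in C\}$. By Kellogg's theorem \cite[Chapter 2]{PS}, the points of $C$ which are not regular for $C$ form a polar set. By the strong Markov property, every stopping time $\rho$ is then a.s.\ a limit from the right of points of $Z_C$, on the event $\{0<\rho<\infty,\ W_\rho\in C\}$. Applying this to the first entrance times in $C$ after positive rational times, we see that the closed set $Z_C$ a.s.\ has no isolated point in $(0,\infty)$. Consequently, for $\tau\in\calt$, all the sets $Z_C\cap(\tau,\tau+\epsilon)$ are uncountable, a.s.\ on $\{\tau>0,\ W_\tau\in C\}$.

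Fix $\tau\in\calt$. The map $x\mapsto g(\cdot,x)$ is Borel from $\R^m$ to the space of continuous functions on $[0,T]$. By Lusin's theorem there are compact sets $C_k$ such that $\P(W_\tau\in C_k)\to1$ and the restriction of $g$ to $[0,T]\times C_k$ is continuous. On $\{W_\tau\in C_k\}$ we have $h_s\to h_\tau$ as $s\to\tau$ within $Z_{C_k}$. The formula for $r$ in the proof of (ii) now gives $h_\tau\le r_\tau$ a.s.\ on $\{0<\tau<T\}$.

By \eqref{dominate} and the section theorem, $S\ge X$ on $(0,T]$. Replacing $S_0$ by $S_0\vee h_0$, we obtain a strong supermartingale which dominates $X$ everywhere. Thus $I\le Y$ on $(0,T]$ and $I_0\le h_0\vee Y_0$. The reverse inequalities hold because $I\ge Y$ and $I_0\ge h_0$.
\qed

\end{document}
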